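\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}

\begin{document}

\title[Bandwidth selection for dimension estimation]{Consistency and sharp tail bounds for bandwidth selection in Gaussian kernel dimension estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bandwidth of the local Gaussian kernel dimension estimator can be chosen from the log-log plot $G$ of the kernel sum, by maximizing either the slope $G'$ or Andersson's score $G'/(|G''|+\delta)$. We show that on grids reaching the nearest-neighbor scale, both rules are inconsistent on every manifold. The second becomes consistent exactly when $\delta\to0$. Under a second-order condition it attains the oracle rate exactly when $\delta\log n\to0$, and at the transition the exponent of the rate is random. For $\delta=0$ the error has Cauchy-like tails, and each further derivative gains exactly one power. A bandwidth-dependent $\delta$ gives exponential concentration at the oracle rate.
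\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,\dots,X_n$ be independent samples from a density $p$ on a $d$-dimensional submanifold $\Omega\subset\R^N$, and suppose that we want to recover $d$ near a point $x\in\Omega$. The kernel sum $S(x,t)=n^{-1}\sum_i e^{-\|x-X_i\|^2/t}$ grows like $t^{d/2}$ over an intermediate range of bandwidths $t$. This leads to the estimator
\begin{equation}\label{eq:est}
\hat d=2\log_2\frac{S(x,2t)}{S(x,t)}.
\end{equation}
Andersson \cite{And} proved that \eqref{eq:est} concentrates exponentially when $t$ is fixed in advance, below a threshold that depends on $d$, $p$ and the geometry.

These quantities are unknown, so in practice the bandwidth is read off the curve $G(s)=\log S(x,e^s)$. One can maximize the slope $G'$, following Berry and Harlim \cite{BH16,BH18}. Andersson's Algorithm~1 instead maximizes
\begin{equation}\label{eq:score}
\frac{G'(s)}{|G''(s)|+\delta},\qquad \delta=10^{-3},
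\end{equation}
over a grid, and was the most robust method in the experiments of \cite{And}. The constant $\delta$ is there only to keep the denominator positive.

We ask: what remains of concentration once the bandwidth is selected in this way, and does $\delta$ matter?

It turns out that $\delta$ decides both consistency and the rate. For $\delta>0$, a perfect plateau has the finite score $d/(2\delta)$. A noisy grid point beats it if its slope is too large and its curvature happens to be almost zero. We call such a point a \emph{trap}. Traps are rare, but they occur at a constant rate per grid point, and a larger sample only opens up more scales at which to meet one.

Below, $r_n$ is the \emph{oracle rate}, at which the bias and the noise of \eqref{eq:est} balance. Typically $r_n=n^{-2/(d+4)}$. The statements about rates assume the second-order condition of Definition~\ref{def:second}.

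\medskip
\textbf{Our contributions}:
\begin{enumerate}
\item The rule \eqref{eq:score} is consistent if and only if $\delta\to0$. With fixed $\delta>0$ it is inconsistent on every manifold, even after rounding, and so is slope maximization (Theorem~\ref{thm:cons}).
\item The error is $O_\P(r_n)$ if and only if $\delta\log n\to0$. When $\delta\log n$ has a finite positive limit, the error is $r_n$ raised to a random power, whose law we find explicitly (Theorems~\ref{thm:upper} and~\ref{thm:crit}).
\item For $\delta=0$, the error exceeds $yr_n$ with probability of order exactly $1/y$. Penalizing $m$ derivatives instead of one gives exactly $y^{-m}$. Within this family, the oracle mean squared error is first reached with derivatives up to $G^{(4)}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Replacing $\delta$ by $(nS(x,t))^{-1/2}$ gives the tail bound $Ce^{-cy}$. This rule needs no knowledge of $d$, $p$ or the curvature (Theorem~\ref{thm:fix}).
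\end{enumerate}

\textbf{Paper organization}: Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} contains the setup, the theorems and their proofs. Section~\ref{sec:num} evaluates the trap frequency, and Section~\ref{sec:concl} lists open problems. The supporting lemmas are proved in the appendices.

\section{Background and Related Work}\label{sec:related}
Estimating dimension from Gaussian kernel sums goes back to \cite{CSSS}, and the choice of bandwidth was automated in \cite{BH16,BH18}. The available finite-sample theory treats a prescribed bandwidth. Besides \cite{And}, Seo, Jeong and Kim \cite{SJK} show that the population version of $2G'$ has bias $O(t)$, and that the minimax squared risk for estimating it has order $(nt^{d/2})^{-1}$. For estimators built from neighbor counts and distances, Di Noia et al.\ \cite{DN} give a consistent adaptive choice of neighborhood, and Dutta et al.\ \cite{DDSC} compute and remove the leading bias. We know of no earlier convergence analysis of \eqref{eq:score} or of local slope maximization.

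With $\delta=0$, the rule \eqref{eq:score} is a form of the \emph{quasi-optimality criterion} from inverse problems \cite{TA}; see \cite{KPP} for linear functionals. The closest earlier result is that of Bauer and Rei\ss{} \cite{BR}. In a Gaussian sequence model with a Gaussian prior, they prove oracle bounds for moments below an effective number of degrees of freedom, and find that three can suffice for quadratic risk. The comparison of each candidate with the balanced one in the proof of Theorem~\ref{thm:upper} follows their strategy. Here the distribution is fixed, and the noise is non-Gaussian and dependent across scales. We also obtain matching lower bounds and determine the effect of $\delta$.

Choosing $t$ also resembles choosing the threshold in tail index estimation, from which we borrow Hall's second-order condition \cite{Hall}. Adaptive procedures for that problem include \cite{DK,BT,LST}. They cover larger classes of distributions, and the non-asymptotic bounds pay an iterated logarithm. Drees et al.\ \cite{DJRW} show that another popular heuristic produces non-normal errors. Wager \cite{Wag} tunes a smooth tail index estimator by minimizing a squared derivative plus a variance penalty. The rule of Section~\ref{sec:fix} transfers that idea to kernel sums, and our addition there is the finite-sample exponential bound.

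\section{Methodology and main results}\label{sec:method}
Let $\Omega$ be a smooth embedded submanifold, and let $x\in\Omega$ be a non-boundary point at which $p$ is continuous and positive. Put $a=d/2$ and $R_i=\|X_i-x\|^2$. By polar coordinates, $R_i$ has a density near zero that satisfies
\begin{equation}\label{eq:first}
f(v)=(1+o(1))\,\frac{p(x)\pi^a}{\Gamma(a)}\,v^{a-1},\qquad v\downarrow0.
\end{equation}
We work with $s=\log t$ and write
\[
Z(s)=\chi+\sum_{i=1}^n\exp(-R_ie^{-s}),\quad G=\log Z,\quad
\hat d(s)=2\,\frac{G(s+\log2)-G(s)}{\log 2}.
\]
Here $\chi=1$ if $x$ itself is counted as a data point, and $\chi=0$ otherwise. All results cover both cases. Dropping the factor $1/n$ changes neither $\hat d$ nor the derivatives of $G$, and $G'>0$ almost surely. The effective number of neighbors is
\[
k=k(s)=np(x)\pi^ae^{as}.
\]

Fix $m\ge1$, and set $V=(G'',\dots,G^{(m+1)})$ and $W=(G,G',V)$. A bar denotes the same quantity computed from $\bar G(s)=\log(n\,\E\exp(-R_1e^{-s}))$. The functions $\bar G'$, $\bar V$ and $\bar d$ do not depend on $n$.

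\begin{definition}[Selection rule]\label{def:rule}
Fix $h>0$ and $s_{\max}\in\R$. The grid consists of the points $s_{\max}-jh\ge\log t_{\min}$, $j=0,1,\dots$, where $0<t_{\min}=O(n^{-2/d})$. For $\delta=\delta_n\in[0,\infty)$, let $s^*$ maximize
\[
\rho(s)=\frac{G'(s)}{\|V(s)\|+\delta}\in(0,\infty]
\]
over the grid, and put $\hat d_*=\hat d(s^*)$. For $\delta=\infty$, let $s^*$ maximize $G'$.
\end{definition}

Andersson's algorithm is the case $m=1$, $\delta=10^{-3}$. The grid is left unspecified in \cite{And}. Our condition on $t_{\min}$ says that it reaches the nearest-neighbor scale, and $t_{\min}=n^{-2}$ satisfies it for every $d$.

We always assume that the grid is \emph{generic}, meaning that $\bar G''\ne0$ and $\bar d\ne d$ at every point $s_{\max}-jh$. The functions $\bar G''$ and $\bar d-d$ are real-analytic. Neither vanishes identically, because $\bar G$ is bounded above while $\bar G'\to a$ at $-\infty$. So this excludes only countably many values of $s_{\max}$.

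\begin{definition}[Second-order regularity]\label{def:second}
The distribution is \emph{second-order regular} at $x$ if, for some $b\neq0$ and $\beta>0$,
\[
\P(R_1\le v)=\frac{p(x)\pi^a}{\Gamma(a+1)}\,v^a\bigl(1+bv^\beta+o(v^\beta)\bigr),\qquad v\downarrow0.
\]
The oracle rate is then $r_n=n^{-\beta/(a+2\beta)}\asymp\min_s\,(e^{\beta s}+k(s)^{-1/2})$.
\end{definition}

\begin{example}[Smooth densities]
If $p$ is $C^4$ near $x$, the expansion holds with $\beta=1$ and
\[
b=\frac{\Delta_\Omega p(x)}{2(d+2)p(x)}+\frac{2|\mathrm{II}|^2-|\operatorname{tr}\mathrm{II}|^2}{8(d+2)},
\]
where $\mathrm{II}$ is the second fundamental form at $x$; see \cite[Theorem~6]{DDSC}, and \cite{KP} for constant $p$. Whenever $b\ne0$, we get $r_n=n^{-2/(d+4)}$. For uniform densities this includes round spheres with $d\neq2$ and all non-umbilic points of surfaces in $\R^3$.
\end{example}

The constants $c,C>0$ may depend on the distribution, $x$, $m$ and the grid parameters. They do not depend on $n$, $\delta$, $s$, or on the variables $y$ and $K$ used below. All bounds are for sufficiently large $n$. Random variables $A_n$ are \emph{bounded away from zero in probability} if $\lim_{\varepsilon\downarrow0}\limsup_n\P(A_n\le\varepsilon)=0$.

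The proofs rest on three lemmas, which are proved in Appendix~\ref{app:proofs}. The first concerns a single bandwidth.

\begin{lemma}[Bias and concentration]\label{lem:basic}
Let $s\le s_{\max}+1$.
\begin{enumerate}[label=(\roman*)]
\item We have $|\bar G-\log k|\le C$ and $c\le\bar G'\le C$. As $s\to-\infty$, $(\bar G',\bar V,\bar d)\to(a,0,d)$.
\item For $z>0$, $\P(\|W-\bar W\|>z)\le C\exp(-ck\min(z^2,1))$.
\item Under second-order regularity, at every grid point,
\[
\|\bar V\|\ge ce^{\beta s},\qquad \|\bar V\|+|\bar G'-a|+|\bar d-d|\le Ce^{\beta s}.
\]
\end{enumerate}
\end{lemma}

The second handles bandwidths that see only a few points.

\begin{lemma}[Few neighbors]\label{lem:few}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each fixed $K$, the minima of $|G''|/G'$ and of $|\hat d-d|$ over the grid points with $k\le K$ are bounded away from zero in probability.
\item For all $A,\delta_1>0$, the probability that some grid point satisfies $G'/(1+\|V\|/\delta_1)>A$ has a positive lower limit.
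\end{enumerate}
\end{lemma}

The third is the main tool. The selection is decided by rare events on which $V$ almost vanishes, and their probability can be far below the Berry--Esseen error $k^{-1/2}$. We therefore need densities, jointly at several scales. Write
\[
J(s)=\sqrt{k(s)}\,\bigl(W(s)-\bar W(s)\bigr)=(J_0,J_1,J_V)\in\R\times\R\times\R^m.
\]

\begin{lemma}[Joint density across scales]\label{lem:dens}
Fix $l\ge1$. There are $s_\circ,c,C$ with the following property. Let $s_1<\dots<s_l\le s_\circ$ have gaps at least $\min(h,\log 2)$, and let $k_1=k(s_1)\ge1$. Then $J=(J(s_1),\dots,J(s_l))$ can be coupled with a vector $J^\circ$ having a density $g$, so that
\[
\P\bigl(\|J-J^\circ\|>e^{-ck_1}\bigr)\le Ce^{-ck_1},\qquad g(w)\le Ce^{-c\|w\|}.
\]
Suppose that $k_1\to\infty$, $s_l\to-\infty$, and each gap converges in $(0,\infty]$. Then $g$ converges uniformly to a centered nondegenerate Gaussian density. If all gaps tend to infinity, the limit is $\gamma^{\otimes l}$, where $\gamma$ has covariance
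\begin{equation}\label{eq:cov}
\Sigma_{qq'}=\partial_\sigma^q\,\partial_{\sigma'}^{q'}(e^\sigma+e^{\sigma'})^{-a}\big|_{\sigma=\sigma'=0},\qquad 0\le q,q'\le m+1.
\end{equation}
\end{lemma}

\subsection{Consistency}
The first theorem does not need second-order regularity.

\begin{theorem}[Consistency of the selected estimator]\label{thm:cons}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\delta_n\to0$, then $\hat d_*\to d$ in probability.
\item If $\inf_n\delta_n>0$, with $\delta_n=\infty$ allowed, then $|\hat d_*-d|$ is bounded away from zero in probability. Moreover, $\liminf_n\P(\hat d_*>A)>0$ for every $A$.
\end{enumerate}
\end{theorem}

Passing to subsequences shows that $\delta_n\to0$ is necessary and sufficient for consistency, with or without rounding.

\begin{proof}
Let $\mathcal M_K$ be the set of grid points with $k\ge K$ and $s\le-K$. The values of $k$ on the grid form a geometric progression. Hence Lemma~\ref{lem:basic}(i),(ii) and a union bound give, for each $\varepsilon>0$,
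\begin{equation}\label{eq:mid}
\lim_{K\to\infty}\limsup_n\P\Bigl(\max_{\mathcal M_K}\bigl(|G'-a|+|\hat d-d|\bigr)>\varepsilon\Bigr)=0.
\end{equation}
For fixed $K$, the minima of $|G''|/G'$ and $|\hat d-d|$ outside $\mathcal M_K$ are bounded away from zero in probability. For $k<K$ this is Lemma~\ref{lem:few}(i). For the finitely many $s>-K$ it follows from genericity and the law of large numbers.

(a) We always have $1/\rho\ge|G''|/G'$. On the other hand, $1/\rho\to0$ in probability along any sequence of grid points with $k\to\infty$ and $s\to-\infty$. Therefore
\begin{equation}\label{eq:inmid}
\P(s^*\in\mathcal M_K)\to1\quad\text{for every }K,
\end{equation}
and \eqref{eq:mid} gives consistency.

(b) Let $\delta_1=\min(1,\inf_n\delta_n)$. The rule maximizes $\tilde\rho=G'/(1+\|V\|/\delta_n)$, and
\[
\frac{G'}{1+\|V\|/\delta_1}\le\tilde\rho\le G'.
\]
Take any $\varepsilon_n\downarrow0$ and any $l$. Choose $l$ grid points whose gaps and values of $k$ tend to infinity, so slowly that $s\to-\infty$ and $\sqrt k\,(\varepsilon_n+|\bar G'-a|+\|\bar V\|)\to0$ at each of them. At these points,
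\[
\sqrt k\Bigl(\frac{G'}{1+\|V\|/\delta_1}-a-\varepsilon_n\Bigr)=J_1-\frac a{\delta_1}\|J_V\|+o_\P(1).
\]
By Lemma~\ref{lem:dens}, the right sides converge jointly to i.i.d.\ variables, each positive with some probability $q_0>0$. Thus
\[
\liminf_n\P(\max\tilde\rho>a+\varepsilon_n)\ge1-(1-q_0)^l.
\]
Since $l$ and $(\varepsilon_n)$ were arbitrary, $\max\tilde\rho-a$ is bounded away from zero in probability, and hence so is $G'(s^*)-a$. By \eqref{eq:mid}, $\limsup_n\P(s^*\in\mathcal M_K)\to0$ as $K\to\infty$. The lower bound on $|\hat d-d|$ outside $\mathcal M_K$ now gives the first assertion.

Finally, Proposition~\ref{prop:der} gives $\hat d_*\ge G'(s^*)\ge\max\tilde\rho$. The second assertion follows from Lemma~\ref{lem:few}(ii).
\end{proof}

\begin{remark}[Fine grids]\label{rem:fine}
Let $m=1$ and $0<\delta<\infty$, and fix the data. Suppose that $G'$ has a unique maximum on $[\log t_{\min},s_{\max}]$, at an interior point $s^+$. Then $G''(s^+)=0$, so $\rho\le G'/\delta\le\rho(s^+)$, and $s^+$ is the unique maximizer of $\rho$. As $h\to0$, the rule therefore reduces to slope maximization. In this situation the two rules differ only because the grid is discrete.
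\end{remark}

\subsection{Concentration bounds}
From now on we assume second-order regularity. Let $s_n$ be the largest grid point with $k\le r_n^{-2}$, and put $\omega_s=r_n\sqrt{k(s)}$. The $\omega_s$ form a geometric progression, $\omega_{s_n}\asymp1$, and
\begin{equation}\label{eq:omega}
e^{\beta s}\asymp r_n\omega_s^{2\beta/a},\qquad \sqrt k\,e^{\beta s}\asymp\omega_s^{1+2\beta/a}.
\end{equation}
In particular, the biases in Lemma~\ref{lem:basic}(iii) are $O(k^{-1/2})$ for $s\le s_n$.

Maximizing $\rho$ is the same as minimizing
\begin{equation}\label{eq:Q}
Q=\frac1\rho-\frac\delta a=\frac{\|V\|-(\delta/a)(G'-a)}{G'}.
\end{equation}
A \emph{trap} is a grid point with $Q<0$.

For bounds on moments we also use the \emph{trimmed rule}. It maximizes $\rho$ over the grid points with $Z\ge\log^2n$, which we call admissible, and returns $0$ if there are none. Its output lies in $[0,2\log_2(n+1)]$.

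For $1\le K\le r_n^{-2}$, let $\mathcal E_K$ be the event that $\|W-\bar W\|$ is below a small fixed constant at all grid points with $k\ge K$. Then $\P(\mathcal E_K^c)\le Ce^{-cK}$ by Lemma~\ref{lem:basic}. Since $Z$ is increasing, on $\mathcal E_K$ the grid points satisfy
\begin{equation}\label{eq:good}
G'\asymp1\ \text{ and }\ Z\asymp k\quad\text{if }k\ge K,\qquad Z\le CK\quad\text{if }k<K.
\end{equation}
Let $K_n=c\log^2n$ with $c$ small. On $\mathcal E_{K_n}$, every admissible point has $k\ge K_n$, and every grid point with $k\ge C\log^2n$ is admissible.

\begin{theorem}[Concentration after selection]\label{thm:upper}
There is $\delta_0\in(0,1]$ such that, for $0\le\delta\le\delta_0$ and $y\ge1$, the trimmed rule satisfies
\begin{equation}\label{eq:upper}
\P(|\hat d_*-d|>yr_n)\le C\bigl(y^{-m}+\delta^m\log n\bigr).
\end{equation}
For the untrimmed rule, $\hat d_*-d=O_\P(r_n)$ whenever $\delta_n^m\log n\to0$.
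\end{theorem}

\begin{proof}
Let $1\le K\le1/r_n$. Call a grid point $s$ \emph{bad} if $k(s)\ge K$, $Q(s)\le Q(s_n)$ and $|\hat d(s)-d|\ge yr_n$. We show that
\begin{equation}\label{eq:bad}
\P(\text{some point is bad})\le C\bigl(y^{-m}+\delta^m\log n+e^{-cK}\bigr).
\end{equation}
We work on $\mathcal E_K$. There, if $k(s)\ge K$ and $Q(s)\le Q(s_n)$, then \eqref{eq:Q} gives
\begin{equation}\label{eq:beat}
\|V(s)\|\le C\delta\,|G'(s)-a|+Cr_n\bigl(1+\|J(s_n)\|\bigr).
\end{equation}

\emph{Large bandwidths.} Let $\zeta r_n$ be the maximum of $\|W-\bar W\|$ over the grid points $s\ge s_n-2$ and their shifts $s+\log2$. By Lemma~\ref{lem:basic}(ii),
\[
\P(\zeta>z)\le C\exp\bigl(-c\min(z^2,r_n^{-2})\bigr),\qquad z\ge1.
\]
For $s\ge s_n-2$, Lemma~\ref{lem:basic}(iii) turns \eqref{eq:beat} into $ce^{\beta s}\le C\delta e^{\beta s}+C(1+\zeta)r_n$. If $\delta_0$ is small, this yields
\begin{equation}\label{eq:large}
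e^{\beta s}\le C(1+\zeta)r_n,\qquad|\hat d(s)-d|\le C(1+\zeta)r_n.
\end{equation}
So these points contribute at most $C(y^{-m}+e^{-cK})$ to \eqref{eq:bad}.

\emph{Small bandwidths.} For $s<s_n-2$, apply Lemma~\ref{lem:dens} to the three points $s$, $s+\log2$ and $s_n$. Let $J'$ be the vector $J$ with the block $J_V(s)$ deleted. If $s$ is bad, then
\[
\bigl\|J_V(s)+\sqrt k\,\bar V(s)\bigr\|\le C(\delta+\omega_s)(1+\|J'\|),\qquad 1+\|J'\|\ge cy\omega_s.
\]
The first inequality is \eqref{eq:beat} multiplied by $\sqrt k$. The second holds because
\[
\sqrt k\,|\hat d(s)-d|\le C\bigl(1+|J_0(s)|+|J_0(s+\log 2)|\bigr).
\]
Thus $J_V(s)$ lies in an $m$-dimensional ball whose radius depends only on $J'$. Passing to $J^\circ$ enlarges the radius by at most $Ce^{-ck}$. We integrate the bound on $g$, first over this ball, and obtain
\begin{equation}\label{eq:small}
\P(\mathcal E_K,\ s\text{ is bad})\le C(\delta+\omega_s)^me^{-cy\omega_s}+Ce^{-ck}.
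\end{equation}
There are $O(\log n)$ such points, and $\sum_s\omega_s^me^{-cy\omega_s}\le Cy^{-m}$. This proves \eqref{eq:bad}.

For the trimmed rule, take $K=K_n$. Only $y\le Cr_n^{-1}\log n$ needs to be considered, and then $e^{-cK_n}\le Cy^{-m}$. For the untrimmed rule, combine \eqref{eq:bad} for fixed $K$ with \eqref{eq:inmid}, and let $K\to\infty$.
\end{proof}

\subsection{Anti-concentration}
Both terms in \eqref{eq:upper} reflect real failures of the rule. We begin with the polynomial tail.

\begin{theorem}[Exact order of the tail]\label{thm:lower}
For the trimmed rule with $\delta=0$,
\[
\P(|\hat d_*-d|>yr_n)\asymp y^{-m}\qquad\text{uniformly for }1\le y\le \frac{c}{r_n\log n}.
\]
Consequently $\E(\hat d_*-d)^2$ equals $r_n^{1+o(1)}$ for $m=1$, has order $r_n^2\log n$ for $m=2$, and has order $r_n^2$ for $m\ge3$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $s$ be the largest grid point with $\omega_s\le1/y$. Then $\omega_s\asymp1/y$ and $s\le s_n$. The restriction on $y$ makes $s$ admissible on $\mathcal E_{K_n}$. All coupling errors below are $O(e^{-c\log^2n})$, which is smaller than every power of $1/n$.

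For a fixed $\theta\in(0,1)$, consider the event
\[
A=\{\|V(s)\|\le\theta r_n,\ \hat d(s)-d>yr_n\}.
\]
It occurs if $\|J_V(s)+\sqrt k\,\bar V(s)\|\le\theta\omega_s$ and $J_0(s+\log2)-J_0(s)\ge C$. The vector $\sqrt k\,\bar V(s)$ is bounded. By the convergence statement in Lemma~\ref{lem:dens}, the density for the pair $(s,s+\log2)$ is bounded below on any fixed ball, uniformly in our choice of $s$. Hence, for large $n$,
\[
\P(A)\ge c_1\theta^my^{-m},
\]
with $c_1$ independent of $\theta$.

On $A\cap\mathcal E_{K_n}$, either $s^*=s$, or some grid point $s'\ne s$ with $k(s')\ge K_n$ satisfies $\|V(s')\|\le C\theta r_n$. For the finitely many $s'>s_\circ$ this has probability $O(e^{-cn})$, by Lemma~\ref{lem:basic}.

For $s'\le s_\circ$, the condition places $J_V(s')$ in a ball of radius $C\theta\omega_{s'}$ centered at $-\sqrt{k(s')}\,\bar V(s')$. If $\omega_{s'}\ge1$, the center has norm at least $c\omega_{s'}$, by \eqref{eq:omega} and Lemma~\ref{lem:basic}(iii). For small $\theta$, the whole ball is then at distance at least $c\omega_{s'}/2$ from the origin. Whatever the size of $\omega_{s'}$, Lemma~\ref{lem:dens} for the pair $s,s'$ therefore gives
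\[
\P\bigl(A,\ \|V(s')\|\le C\theta r_n\bigr)\le C(\theta\omega_s)^m(\theta\omega_{s'})^me^{-c\omega_{s'}}+Ce^{-c\log^2n}.
\]
Summing over $s'$, we find
\[
\P(A,\ s^*=s)\ge\bigl(c_1\theta^m-C\theta^{2m}-o(1)\bigr)y^{-m}.
\]
A small $\theta$ gives the lower bound. The claims about the mean squared error follow by integrating the two tail bounds, since $|\hat d_*-d|\le C\log n$.
\end{proof}

\begin{remark}
The bound \eqref{eq:small} also holds with $y=0$. Sum it over $K\le k\le C\log^2n$ and use \eqref{eq:inmid}. For $\delta=0$ this shows that the untrimmed maximizer is admissible with probability tending to one. So the untrimmed rule has the same tail for each fixed $y$ as $n\to\infty$.
\end{remark}

We turn to the term $\delta^m\log n$, which counts traps. With $v_m$ the volume of the unit ball in $\R^m$, define
\begin{equation}\label{eq:kappa}
\kappa=\frac{v_m}{a^m}\int_\R\int_0^\infty w_1^m\,\gamma(w_0,w_1,0)\,dw_1\,dw_0>0.
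\end{equation}
For $m=1$, Appendix~\ref{app:kappa} shows that
\begin{equation}\label{eq:kappa1}
\kappa=\frac{8\sqrt{2d+8}}{\pi d\,(d^2+2d+8)}.
\end{equation}

\begin{theorem}[The critical size of $\delta$]\label{thm:crit}
Let $\delta_n\to0$, put $\nu_n=4\kappa\delta_n^m/(dh)$, and suppose that $\nu_n\log(1/r_n)\to\lambda\in(0,\infty]$. Then, for the untrimmed rule,
\[
\nu_n\log\frac1{|\hat d_*-d|}\ \longrightarrow\ \min(\mathbf e,\lambda)\quad\text{in distribution},
\]
where $\mathbf e$ is a standard exponential variable.
\end{theorem}

For finite $\lambda$, the error is $r_n$ raised to a power that converges in law to $\min(\mathbf e/\lambda,1)$. Combining Theorems~\ref{thm:cons}, \ref{thm:upper} and~\ref{thm:crit} along subsequences gives
\[
\hat d_*-d=O_\P(r_n)\quad\Longleftrightarrow\quad\delta_n^m\log n\to0.
\]

\begin{proof}
Write $\ell(s)=\frac12\log k(s)$, which increases by $dh/4$ per grid step, and $L_n=\log(1/r_n)$. Let $\ell^\dagger$ be the smallest value of $\ell$ at a trap, or $\infty$ if there is none.

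\emph{Step 1: the first trap.} We show that $\P(\nu_n\ell^\dagger>y)\to e^{-y}$ for $0<y<\lambda$. By \eqref{eq:Q}, a point is a trap exactly when
\begin{equation}\label{eq:trap}
\bigl\|J_V+\sqrt k\,\bar V\bigr\|<\frac{\delta_n}a\bigl(J_1+\sqrt k\,(\bar G'-a)\bigr).
\end{equation}
A trap has $|G''|/G'<\delta_n/a$. So for fixed $K$, Lemma~\ref{lem:few}(i) excludes traps with $k\le K$, with probability tending to one. For $k\ge K\ge1$ and $s\le s_n$, Lemma~\ref{lem:dens} bounds the probability of \eqref{eq:trap} by $C\delta_n^m+Ce^{-ck}$. Hence $\limsup_n\P(\nu_n\ell^\dagger\le\varepsilon)\le C\varepsilon$ for $0<\varepsilon<y$.

Let $I$ be the set of grid points with $\varepsilon<\nu_n\ell\le y$, so that $|I|\sim(y-\varepsilon)/(\kappa\delta_n^m)$. On $I$ we have $k\ge e^{2\varepsilon/\nu_n}$, so the coupling errors are smaller than every power of $\delta_n$. Also $\omega_s=e^{\ell-L_n}\to0$ uniformly on $I$, so the two bias terms in \eqref{eq:trap} tend to zero by \eqref{eq:omega}.

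Take $l$ distinct points of $I$, apply Lemma~\ref{lem:dens}, and substitute $w_V=-\sqrt k\,\bar V+\delta_nv$ in each block. The probability that all $l$ points are traps is at most $C_l\delta_n^{ml}$. If their gaps tend to infinity, dominated convergence and \eqref{eq:kappa} show that it equals $(\kappa^l+o(1))\delta_n^{ml}$. All but a vanishing fraction of the $l$-tuples have gaps above $|I|^{1/2}$. Thus the $l$th factorial moment of the number of traps in $I$ tends to $(y-\varepsilon)^l$, and this number is asymptotically Poisson with mean $y-\varepsilon$. Letting $\varepsilon\downarrow0$ completes the step.

\emph{Step 2: the first trap determines the error.} It remains to show that
\begin{equation}\label{eq:ratio}
\frac{\log(1/|\hat d_*-d|)}{\min(\ell^\dagger,L_n)}\to1\quad\text{in probability}.
\end{equation}
Fix $\eta\in(0,1)$ and $M>0$, and consider the window of grid points with $k\ge K$ and $s\le s_n+M$. At each such point, except with probability $C_{M,\eta}k^{-\eta/2}$,
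\begin{equation}\label{eq:size}
\log\frac1{|Q|},\ \ \log\frac1{|\hat d-d|}\ \in\ [(1-\eta)\ell,\ (1+\eta)\ell].
\end{equation}
Indeed, $G'\asymp1$ and the upper bounds on $|Q|$ and $|\hat d-d|$ follow from Lemma~\ref{lem:basic}. If $|Q|$ is too small, then $J_V$ lies in a spherical shell of thickness $Ck^{-\eta/2}$, whose radius is determined by $J_1$ and is at most $C_M(1+|J_1|)$. If $|\hat d-d|$ is too small, then $J_0(s+\log2)-J_0(s)$ lies in a fixed interval of length $Ck^{-\eta/2}$. Lemma~\ref{lem:dens} bounds both probabilities as claimed.

Now choose $M$ large and then $K$ large. By \eqref{eq:large}, \eqref{eq:inmid} and a union bound, the following hold with probability as close to one as we wish: $s^*$ lies in the window, no trap lies below it, and \eqref{eq:size} holds throughout it.

If a trap exists, then $s^*$ is the trap with the largest $|Q|$, and the first trap lies in the window. In this case
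\[
\ell^\dagger\le\ell(s^*)\le\frac{1+\eta}{1-\eta}\,\ell^\dagger,\qquad \ell^\dagger\le L_n+aM/2.
\]
If no trap exists, then $0\le Q(s^*)\le Q(s_n)$, and
\[
\frac{1-\eta}{1+\eta}\,\ell(s_n)\le\ell(s^*)\le L_n+aM/2.
\]
Since $\ell(s_n)=L_n+O(1)$ and $\eta$ is arbitrary, \eqref{eq:size} at $s^*$ gives \eqref{eq:ratio}.
\end{proof}

\subsection{A corrected bandwidth selection rule}\label{sec:fix}
Both failures arise because a noisy scale can look flatter than its noise level justifies. This suggests taking $\delta$ to be that noise level. The \emph{corrected rule} maximizes
\[
\rho(s)=\frac{G'(s)}{|G''(s)|+Z(s)^{-1/2}}
\]
over the grid points with $Z\ge1$, and returns $0$ if there are none. The proof of Theorem~\ref{thm:cons}(a) applies unchanged, so this rule is consistent even without second-order regularity.

\begin{theorem}[Exponential concentration at the oracle rate]\label{thm:fix}
Under second-order regularity, the corrected rule satisfies
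\[
\P(|\hat d_*-d|>yr_n)\le Ce^{-cy},\qquad 1\le y\le\frac1{r_n\log n},
\]
and $\E|\hat d_*-d|^q\le C_qr_n^q$ for every $q>0$.
\end{theorem}

\begin{proof}
Take $m=1$. We discard three events, each of probability at most $Ce^{-cy}$.

First, by Lemma~\ref{lem:basic}(ii), we may assume that $\|W(s_n)-\bar W(s_n)\|\le\sqrt y\,r_n$. Then $Z(s_n)\ge1$ and
\begin{equation}\label{eq:fix}
1/\rho(s^*)\le1/\rho(s_n)\le C\sqrt y\,r_n.
\end{equation}
Proposition~\ref{prop:der} gives $G'(s^*)\le\log(n+1)$, and so $Z(s^*)\ge c/(yr_n^2\log^2n)$.

Second, let $K$ be a small multiple of this lower bound. Since $K\ge cy$, we may assume $\mathcal E_K$. By \eqref{eq:good}, $k(s^*)\ge K$, so $G'(s^*)\le C$ and $Z(s^*)\le Ck(s^*)$. Now \eqref{eq:fix} gives
\[
|G''(s^*)|+k(s^*)^{-1/2}\le C\sqrt y\,r_n.
\]

Third, by Lemma~\ref{lem:basic}(ii), we may assume that $\|W-\bar W\|\le yr_n$ at all grid points with $k\ge c/(yr_n^2)$ and at their shifts by $\log 2$. These points include $s^*$. Lemma~\ref{lem:basic}(iii) then gives $e^{\beta s^*}\le Cyr_n$, and hence $|\hat d_*-d|\le Cyr_n$.

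Adjusting constants proves the tail bound. The moment bounds follow because $0\le\hat d_*\le2\log_2(n+1)$.
\end{proof}

\section{Numerical constants}\label{sec:num}
We report no simulations. Table~\ref{tab:kappa} evaluates \eqref{eq:kappa1} and the corresponding leading-order spacing between traps.

\begin{table}[ht]
\caption{Trap frequency for $m=1$ and $\delta=10^{-3}$.}\label{tab:kappa}
\begin{tabular}{lcccc}
\toprule
$d$&1&2&3&4\\
\midrule
$\kappa$&0.732&0.276&0.138&0.080\\
Grid points per trap, $1/(\kappa\delta)$&1400&3600&7200&12600\\
\bottomrule
\end{tabular}
\end{table}

These values suggest that a grid of a hundred points will seldom contain a trap caused by noise. Theorem~\ref{thm:cons}(b) is therefore compatible with the good performance reported in \cite{And}. On such grids we expect the algorithm to behave like its $\delta=0$ version, whose main weakness is the tail in Theorem~\ref{thm:lower}. Refining the grid moves it toward slope maximization, by Remark~\ref{rem:fine}.

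\section{Conclusion and future work}\label{sec:concl}
Exponential concentration at a fixed bandwidth does not survive selection by the score \eqref{eq:score}. A constant $\delta$ prevents consistency, $\delta\asymp1/\log n$ gives a random rate, and $\delta=0$ gives the oracle rate with a heavy tail. Higher derivatives lighten this tail one power at a time, and $\delta=Z^{-1/2}$ makes it exponential.

Several questions remain. Our constants depend on the distribution, including the size of $\bar G''$ at large grid points, so the bounds are not uniform over classes of manifolds. We kept $h$ fixed, and the form of $\nu_n$ suggests that $\delta/h$ governs the joint limit when $m=1$. Finally, we treated the local sum with noiseless samples, and our results make no claim about the all-pairs sum of \cite{CSSS,BH16}.

\appendix
\section{Classical results}
Besides the Lindeberg central limit theorem and the Poisson limit for binomial point processes, we use two standard facts.

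\emph{Bernstein's inequality.} If $\xi_i$ are independent and centered, $|\xi_i|\le B$, and $\sum_i\E\xi_i^2\le v$, then
\[
\P\Bigl(\Bigl|\sum_i\xi_i\Bigr|\ge z\Bigr)\le2\exp\Bigl(-\frac{z^2}{2(v+Bz/3)}\Bigr).
\]

\emph{Factorial moments.} Suppose that nonnegative integer variables $M_n$ satisfy $\E[M_n(M_n-1)\cdots(M_n-l+1)]\to\mu^l$ for every $l\ge1$. Then $M_n$ converges in law to a Poisson variable with mean $\mu$.

\section{Gaussian kernel proofs}\label{app:proofs}
Let $\varphi_q(u)=(-u\,\partial_u)^qe^{-u}$. This is $e^{-u}$ times a polynomial of degree exactly $q$. Put $\Phi=(\varphi_0,\dots,\varphi_{m+1})$. Integration by parts gives
\begin{equation}\label{eq:mellin}
\int_0^\infty\varphi_q(u)u^{\alpha-1}\,du=\alpha^q\,\Gamma(\alpha),\qquad\alpha>0.
\end{equation}
Define
\[
T=(Z,Z',\dots,Z^{(m+1)})=(\chi,0,\dots,0)+\sum_i\Phi(R_ie^{-s}),\qquad \bar T=n\,\E\Phi(R_1e^{-s}).
\]
Let $\Lambda$ send the derivatives of orders $0,\dots,m+1$ of a positive function to those of its logarithm. It is a diffeomorphism from $(0,\infty)\times\R^{m+1}$ onto $\R^{m+2}$, and
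\begin{equation}\label{eq:Lambda}
W-\bar W=\Lambda(T/k)-\Lambda(\bar T/k).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}
Let $F$ be the distribution function of $R_1$. By \eqref{eq:first}, $F(v)\le Cv^a$ for all $v>0$. If $|\psi|+|\psi'|\le Ce^{-u/2}$, dominated convergence gives, as $s\to-\infty$,
\begin{equation}\label{eq:int}
\frac nk\,\E\psi(R_1e^{-s})=-\int_0^\infty\psi'(u)\frac{F(ue^s)}{p(x)\pi^ae^{as}}\,du\ \longrightarrow\ \frac1{\Gamma(a)}\int_0^\infty\psi(u)u^{a-1}du.
\end{equation}
The left side is also bounded in $s$. By \eqref{eq:mellin}, $\bar T/k\to(1,a,\dots,a^{m+1})$. The first two entries of $\bar T/k$ are positive and continuous in $s$. Hence $\bar T/k$ stays in a compact subset of $(0,\infty)^2\times\R^m$ for $s\le s_{\max}+1$. This proves (i).

The summands of $T$ are bounded, and their total variance is at most $Ck$ by \eqref{eq:int}. In (ii) we may assume that $z\le1$ and that $kz^2$ is large, so that $\chi/k$ is small compared with $z$. Bernstein's inequality gives $\P(\|T-\bar T\|>ckz)\le Ce^{-c'kz^2}$. Since $\Lambda$ is Lipschitz near the compact set above, \eqref{eq:Lambda} proves (ii).

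Under second-order regularity, insert the expansion of $F$ into the identity in \eqref{eq:int}. Its remainder is $O(v^{a+\beta})$ for all $v>0$, so dominated convergence gives
\[
\bar T_q/k=a^q+b'(a+\beta)^qe^{\beta s}+o(e^{\beta s}),\qquad b'=b\,\frac{\Gamma(a+\beta+1)}{\Gamma(a+1)}\ne0.
\]
Up to $o(e^{\beta s})$, these are the derivatives of $e^{a\sigma}(1+b'e^{\beta(s+\sigma)})$ at $\sigma=0$. Applying $\Lambda$, we get
\[
\bar G^{(q)}(s)=a\mathbf 1_{q=1}+(b'\beta^q+o(1))e^{\beta s},\qquad 1\le q\le m+1.
\]
As $\bar d(s)$ is the average of $2\bar G'$ over $[s,s+\log2]$, this proves (iii) for all sufficiently negative $s$. Genericity covers the finitely many remaining grid points.\qed

\subsection{Proof of Lemma~\ref{lem:few}}
Let $y_1\le y_2\le\cdots$ be the ordered values of $(np(x)\pi^a)^{1/a}R_i$. The arguments of the kernel are then $u_i=\theta y_i$, where $\theta=k^{-1/a}$. By \eqref{eq:first}, the $y_i$ converge to a Poisson process with intensity $y^{a-1}dy/\Gamma(a)$, and $\E\#\{i:y_i\le y\}\le Cy^a$ for all $y$. Consequently, if $k(s)$ converges in $(0,\infty)$, then $(T(s),Z(s+\log2))$ converges in law to the same sums over the Poisson process.

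(i) We first treat small $k$. For small $\eta>0$ and large $n$, the event
\[
\eta\le y_1\le1/\eta,\qquad y_2-y_1\ge\eta,\qquad\sum_ie^{-y_i}\le1/\eta
\]
has probability as close to one as we wish. Uniformly on this event, as $\theta\to\infty$,
\[
\sum_{i}u_ie^{-u_i}+\sum_{i\ge2}(u_i-u_1)^2e^{-(u_i-u_1)}\le C_\eta e^{-\theta\eta/4}\to0.
\]
We use Proposition~\ref{prop:der}. If $\chi=0$, then $G'\ge u_1\to\infty$ and the weighted variance of $u$ tends to zero, so $G''/G'\to-1$. If $\chi=1$, then $G'\to0$ and $G''/G'\ge u_1-G'-1\to\infty$. Since $\hat d$ is an average of $2G'$, it tends to $\infty$ in the first case and to $0$ in the second. Thus both quantities in (i) are at least $1/2$ whenever $k\le\varepsilon$, for some $\varepsilon=\varepsilon(\eta)>0$.

The number of grid points with $\varepsilon\le k\le K$ is bounded. After passing to subsequences, it suffices to show that $G''\ne0$ and $\hat d\ne d$ almost surely in the Poisson limit. Given all the other points, the first point $u_1$ has a density on $(0,u_2)$. As functions of $u_1$, the expressions
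\[
Z^2G''=ZZ''-(Z')^2\qquad\text{and}\qquad Z(s+\log2)-2^aZ(s)
\]
are exponential polynomials. The first contains the term $-u_1e^{-2u_1}$ and the second contains $e^{-u_1/2}$. Neither vanishes identically, so their zeros are isolated. This proves (i).

(ii) Fix $\alpha>A$. Take $U$ large, and then take a large number of equally spaced quantiles of the measure $u^{\alpha-1}du$ on $(0,U)$. By \eqref{eq:mellin}, this finite configuration has $(G',V)$ as close to $(\alpha,0)$ as we wish. In particular, it satisfies $G'/(1+\|V\|/\delta_1)>A$, which is an open condition on $T$.

Let $s$ be the smallest grid point with $k\ge1$. Its value of $k$ is bounded, so we may assume that it converges. Take $U'>U$ large. With positive probability, the limiting Poisson process has exactly one point close to each quantile and no other point in $(0,U')$. Independently, by Markov's inequality, the points beyond $U'$ contribute as little as we wish to $T$ with probability at least $1/2$. So the open condition has positive probability in the limit. The portmanteau theorem gives (ii).\qed

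\subsection{Proof of Lemma~\ref{lem:dens}}
Put $k_i=k(s_i)$ and $Y=\bigl((T(s_i)-\bar T(s_i))/\sqrt{k_i}\bigr)_{i\le l}$, a vector of dimension $D=l(m+2)$. Up to a deterministic shift of size $O(k_1^{-1/2})$, which affects none of the estimates, $Y$ is a sum of $n$ centered i.i.d.\ vectors. These are bounded by $Ck_1^{-1/2}$ and have bounded total variance. Let $\phi$ be the characteristic function of one of them. By \eqref{eq:first}, we can choose $s_\circ$ so that $R_1e^{-s}$ has density at least $ck(s)/n$ on $[1,2]$ for all $s\le s_\circ$.

\subsubsection*{The characteristic function}
We claim that
\begin{equation}\label{eq:cf}
n\bigl(1-|\phi(\xi)|\bigr)\ge c\min(\|\xi\|^2,k_1).
\end{equation}
Write $\xi=(\xi_1,\dots,\xi_l)\ne0$, and choose $j$ with $\|\xi_j\|$ maximal. When $R_1=ue^{s_j}$, the phase in $\phi(\xi)$ equals $\mu\psi(u)$ up to an additive constant, where
\[
\mu=\frac{\|\xi_j\|}{\sqrt{k_j}},\qquad\psi(u)=\sum_{i=1}^l\theta_i^{a/2}\,\frac{\xi_i}{\|\xi_j\|}\cdot\Phi(\theta_iu),\qquad\theta_i=e^{s_j-s_i}.
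\]
The $i$th term tends to zero in $C^1[1,2]$ as $\theta_i\to0$ or $\theta_i\to\infty$. Hence the family of all such $\psi$ has compact closure in $C^1[1,2]$.

Every member of this closure is a sum of terms $P_i(u)e^{-\theta_iu}$, with polynomials $P_i$ and $\theta_i>0$. By the gap condition, only the $j$th term has exponent $1$. Its polynomial is nonzero, since the polynomials in $\Phi$ have distinct degrees. So no member is constant.

By compactness, every $\psi$ satisfies $|\psi'|\le C$ on $[1,2]$, and $|\psi'|\ge c$ on some subinterval of length $c$. Changing variables to $w=\psi(u)$ on that subinterval gives
\[
\inf_{\vartheta\in\R}\int_1^2\bigl(1-\cos(\mu\psi(u)-\vartheta)\bigr)\,du\ge c\min(\mu^2,1).
\]
Now $1-|\phi(\xi)|$ is the minimum over $\vartheta$ of $\E[1-\cos(\text{phase}-\vartheta)]$. We restrict this expectation to $u\in[1,2]$ and obtain the lower bound $(ck_j/n)\min(\mu^2,1)$. Since $k_j\ge k_1$ and $\|\xi_j\|^2\ge\|\xi\|^2/l$, this proves \eqref{eq:cf}.

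\subsubsection*{Smoothing}
By \eqref{eq:cf}, $|\phi|^{\lfloor n/2\rfloor}\le\exp(-c_2\min(\|\xi\|^2,k_1))$ for some $c_2>0$. Put $\tau=e^{-c_2k_1/(2D)}$ and $Y^\circ=Y+\tau U$, where $U$ is an independent standard Gaussian vector.

Split the sample and the Gaussian into two halves, so that $Y^\circ=Y^{(1)}+Y^{(2)}$ with independent terms. The characteristic function of each half has $L^1$ norm at most $C+Ce^{-c_2k_1}\tau^{-D}\le C$. So each half has a bounded density. Bernstein's inequality gives $\P(\|Y^{(i)}\|\ge z)\le Ce^{-cz}$. If the halves sum to $w$, one of them has norm at least $\|w\|/2$. The convolution formula therefore bounds the density of $Y^\circ$ at $w$ by
\begin{equation}\label{eq:Ydens}
C\sum_{i=1}^2\P\bigl(\|Y^{(i)}\|\ge\|w\|/2\bigr)\le Ce^{-c\|w\|}.
\end{equation}

\subsubsection*{Change of variables}
By \eqref{eq:Lambda}, $J=\Psi(Y)$, where
\[
\Psi(y)_i=\sqrt{k_i}\Bigl[\Lambda\Bigl(\frac{\bar T(s_i)}{k_i}+\frac{y_i}{\sqrt{k_i}}\Bigr)-\Lambda\Bigl(\frac{\bar T(s_i)}{k_i}\Bigr)\Bigr].
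\]
On $\mathcal D=\prod_i\{\|y_i\|<c\sqrt{k_i}\}$, the map $\Psi$ is a diffeomorphism onto its image. It fixes the origin and is bi-Lipschitz with uniform constants. Define $J^\circ=\Psi(Y^\circ)$ if $Y^\circ\in\mathcal D$, and let $J^\circ$ be an independent standard Gaussian vector otherwise. The bound on $g$ follows from \eqref{eq:Ydens}.

By Bernstein's inequality, both $Y$ and $Y^\circ$ lie in $\mathcal D$ except with probability $Ce^{-ck_1}$. When they do, $\|J-J^\circ\|\le C\tau\|U\|$, and this exceeds $\sqrt\tau$ with probability at most $C\sqrt\tau$. This proves the coupling bound.

\subsubsection*{The limit}
Consider a sequence as in the lemma. By \eqref{eq:int}, the covariance of $Y$ converges. The products of means contribute $O(k_l/n)=o(1)$. For $i<j$, the block $(i,j)$ is $O(\sqrt{k_i/k_j})$, so it vanishes in the limit if $s_j-s_i\to\infty$. By the Lindeberg theorem, $Y$ converges to a centered Gaussian vector, which is nondegenerate by \eqref{eq:cf}.

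On $\|\xi\|^2\le k_1$, the characteristic function of $Y^\circ$ is dominated by $e^{-c_2\|\xi\|^2}$. Its integral over the complement is at most $Ce^{-c_2k_1}\tau^{-D}\to0$. By Fourier inversion, the density of $Y^\circ$ converges uniformly. The map $\Psi$ converges in $C^1$ on bounded sets to an invertible block-diagonal linear map. So $g$ converges locally uniformly, and then uniformly by its exponential bound.

It remains to identify a single block. Write $\bar Z=e^{\bar G}$. The linearization of the $q$th entry of $J(s)$ is the $q$th derivative at $\sigma=0$ of $\sqrt{k(s)}\,(Z/\bar Z-1)(s+\sigma)$. By \eqref{eq:int}, the covariance function of this process converges, together with its derivatives, to
\[
\frac{e^{-a(\sigma+\sigma')}}{\Gamma(a)}\int_0^\infty e^{-u(e^{-\sigma}+e^{-\sigma'})}u^{a-1}du=(e^\sigma+e^{\sigma'})^{-a}.
\]
This gives \eqref{eq:cov}.\qed

\subsection{The constant $\kappa$ for $m=1$}\label{app:kappa}
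We have
\[
\partial_\sigma\partial_{\sigma'}(e^\sigma+e^{\sigma'})^{-a}=a(a+1)e^{\sigma+\sigma'}(e^\sigma+e^{\sigma'})^{-a-2}.
\]
Differentiating again gives $\Sigma_{12}/\Sigma_{11}=-a/2$ and $\Sigma_{22}/\Sigma_{11}=(a^2+a+2)/4$. Under $\gamma$, the ratio $w_2/w_1$ is therefore Cauchy with location $-a/2$ and scale $\sqrt{a+2}/2$. By \eqref{eq:kappa} and the symmetry $w\mapsto-w$,
\[
\kappa=\lim_{\delta\downarrow0}\frac{\P_\gamma(|w_2|<\delta w_1/a)}{\delta}
=\lim_{\delta\downarrow0}\frac{\P_\gamma(|w_2/w_1|<\delta/a)}{2\delta}
=\frac{2\sqrt{a+2}}{\pi a(a^2+a+2)}.
\]
Setting $a=d/2$ gives \eqref{eq:kappa1}.

\section{Bandwidth}
Let $u_i=R_ie^{-s}$, and include $u_0=0$ when $\chi=1$. Write $\langle\cdot\rangle$ for the average with weights $e^{-u_i}/Z$. The two identities below are from \cite{And}. They show that the corrected rule needs only the three sums that Andersson's algorithm already computes.

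\begin{proposition}\label{prop:der}
We have $G'=\langle u\rangle$ and $G''=\langle u^2\rangle-\langle u\rangle^2-\langle u\rangle$. Consequently,
\[
G'(s)\le\hat d(s)\qquad\text{and}\qquad G'(s)\le\log\frac{n+1}{Z(s)}.
\]
\end{proposition}

\begin{proof}
The identities follow from $\varphi_1=ue^{-u}$ and $\varphi_2=(u^2-u)e^{-u}$. They give $G''\ge-G'$, so $G'(s+\sigma)\ge e^{-\sigma}G'(s)\ge G'(s)/2$ for $0\le\sigma\le\log2$. Averaging $2G'$ over this interval gives the first inequality. The second is Jensen's inequality, $e^{\langle u\rangle}\le\langle e^u\rangle=(n+\chi)/Z$.
\end{proof}

\end{document}
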